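\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\sc Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Lower bounds for $J$-spectral factorization of certain singular matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Hermitian $r\times r$ Laurent polynomials of degree one, with integer coefficients, whose leading principal minors have constant signs almost everywhere on the unit circle. For each fixed $\delta\in(0,1)$, it is NP-hard to decide whether the least norm of a $J$-spectral factor is at most $r^{O(1)}$ or exceeds $2^{r^{1-\delta}}$, even if all zeros of the determinant have multiplicity four. If higher multiplicities are allowed, it is NP-hard to decide whether a real factor exists, even when a complex one is given. In contrast, if a factor exists and all zeros on the circle are double, a randomized procedure in exact arithmetic finds a complex factor whose norm is polynomial in the least norm, the size, the degree, and a condition number of the zeros.
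\end{abstract}

\begin{IEEEkeywords}
$J$-spectral factorization, singular case, NP-hardness, algorithms.
\end{IEEEkeywords}

\section{Introduction}

Many design problems of control theory reduce to the factorization of a Hermitian matrix function on the unit circle. For positive matrices, the singular case, in which the determinant vanishes somewhere on the circle, is no fundamental obstacle. The Janashia--Lagvilava method \cite{JLE} converges whenever a spectral factor exists. On the real line, monic positive semidefinite matrix polynomials can be factorized in polynomial time \cite{DKRS}. For indefinite matrices, algorithms which address boundary zeros can be found in \cite{KS}, \cite{Lar}.

Ephremidze and Spitkovsky \cite{ES} carried the method of \cite{JLE} over to indefinite matrices whose leading principal minors have constant signs (see also \cite{ESS}). They report that it handles some singular inputs, and their example has two double zeros on the circle. They also suggest that the method may lead to a simple criterion for the existence of a factorization.

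Here we show that, unless $\mathrm P=\mathrm{NP}$, both directions have limits which no algorithm can pass, even within the class of matrices treated in \cite{ES}. With zeros of multiplicity four, it is NP-hard to find a factor whose norm is within a nearly exponential multiple of the least possible one (Theorem 2). This holds for complex factors, and for sufficiently accurate approximate factors of the same degree as the input. With one zero of high multiplicity, the existence of a \emph{real} factor is NP-hard to decide (Theorem 3). Boundary zeros of a factorable matrix have even multiplicities, so the only singular case below Theorem 2 is that of double zeros. For this case we prove a polynomial upper bound in terms of the least norm and a condition number (Theorem 4).

We know of no earlier hardness result for $J$-spectral factorization; see \cite{BT} for a survey of such results in control. The closest one in method is the theorem of Toker and \"Ozbay \cite{TO} on the complex structured singular value, which also rests on optimization over unimodular vectors.

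\section{Formulation of the problem}

Let
$$
S(z)=\sum\nolimits_{j=-d}^{d}S_jz^j,\qquad S_{-j}=S_j^*\in\mathbb C^{r\times r},\qquad \det S\not\equiv0 .
$$
A square matrix polynomial $A$ is \emph{stable} if $\det A(z)\neq0$ for $|z|<1$. We call $A$ a \emph{factor} of $S$ if it is stable and
\begin{equation}\label{fact}
S(z)=A(z)\,J\,A^*(z),\qquad z\in\T:=\{z:|z|=1\},
\end{equation}
where $J$ is diagonal with entries $\pm1$. A factor is \emph{real} if its coefficients are real.

Since $A(0)$ is invertible, comparing the highest coefficients in \eqref{fact} gives $\deg A\le d$. Allowing $A$ in the Hardy space $H_2$, with outer determinant, gives no new factors. Indeed, $z^dA^*=JA^{-1}z^dS$ then lies in the Smirnov class and in $L_2$, hence in $H_2$, so $A$ is a polynomial.

We call $S$ \emph{admissible} if each leading principal minor has a constant nonzero sign a.e. on $\T$, and the lower triangular matrix $M$ in the pointwise decomposition $S=MJM^*$ is bounded. Admissible matrices meet the requirements of \cite[Sect.~V]{ES}.

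Let $\mu(S)$ be the least value of $\max_{\T}\|A(z)\|$ over all factors of $S$. If a factor exists, the minimum is attained, by Hurwitz's theorem. When $J=I$, all factors have the same norm. In the indefinite case the norm depends on the factor, and it matters in computation: a relative error $\epsilon$ in $A$ can change $AJA^*$ by about $\epsilon\|A\|^2$. We ask whether a factor of norm comparable to $\mu(S)$ can be found efficiently, and whether the existence of a real factor can be decided efficiently.

\section{Notation}

For a rational matrix function $F$, let $\wt F(z)=F(1/\bar z)^*$, so that $\wt F=F^*$ on $\T$. The norm of a constant matrix is its operator norm. For a Laurent polynomial, $\|F\|=\max_{\T}\|F(z)\|$; this bounds the norm of each coefficient $F_j$. The column of ones is denoted by $\mathbf 1$. A vector or subspace is \emph{neutral} for a Hermitian form if the form vanishes on it.

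We use the NP-completeness of graph 3-colorability and of satisfiability with three distinct variables per clause \cite{GJ}.

\section{The main observation}

Both lower bounds come from one family of matrices. Let $R\in\mathbb C^{k\times k}$ have all its eigenvalues on $\T$, let $B=(B_+,B_-)$ with $B_\pm\in\mathbb C^{k\times k}$, and let $\lambda\geq1$ satisfy $2\lambda>\|B_-\|^2$. Put
$$
T=\diag(R,R),\qquad D=I-zT,\qquad \Sigma=\diag(I_k,-I_k),
$$
$$
P=\begin{pmatrix}zB&zI&\lambda I\\ D&0&0\\ B&I&0\end{pmatrix},\qquad
\Omega=\begin{pmatrix}\Sigma&0&0\\0&0&z^{-1}I\\0&zI&0\end{pmatrix}=\Omega^{-1}.
$$
The matrix $S=P\,\Omega\,\wt P$ has size $r=4k$ and degree one:
\begin{equation}\label{S}
S=\begin{pmatrix}
B\Sigma B^*+2\lambda I& zB\Sigma\wt D& z(B\Sigma B^*+\lambda I)\\
z^{-1}D\Sigma B^*& D\Sigma\wt D& D\Sigma B^*\\
z^{-1}(B\Sigma B^*+\lambda I)& B\Sigma\wt D& B\Sigma B^*
\end{pmatrix}.
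\end{equation}
The matrix $\cJ=\Omega(1)$ is similar to $J=\diag(I_{2k},-I_{2k})$ by a real orthogonal matrix. For this family we may therefore use $\cJ$ in place of $J$, without affecting norms or realness.

\begin{theorem}
Let $S$ be given by \eqref{S}.

(i) $S$ is admissible, and $\det S=\lambda^{2k}|\det(I-zR)|^4$ on $\T$.

(ii) Let $U$ be a unitary matrix commuting with $R$ such that $G=B_++B_-U$ is invertible. Then
\begin{equation}\label{A}
A=\begin{pmatrix}z(B+\lambda\Psi^*\Sigma)&0&\lambda(F^*-zI)\\ D&\Psi&0\\ B&0&0\end{pmatrix},
\quad\text{where }\ \Psi=\begin{pmatrix}I\\U\end{pmatrix}G^{-1},\quad F=GRG^{-1},
\end{equation}
is a factor of $S$.

(iii) There is an absolute constant $C_0$ with the following property. Let $R$ be unitary with simple eigenvalues $t_1,\dots,t_k$, and let $\rho\geq2$ be an upper bound for $k$, $\lambda$, $\|B\|$ and all $|t_j-t_l|^{-1}$, $j\neq l$. If a stable $A$ of degree at most one satisfies
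$$
\|A\|\le\rho,\qquad \|A\cJ\wt A-S\|\le\rho^{-C_0},
$$
then $\|(B_++B_-U)^{-1}\|\le4\rho^2$ for some unitary $U$ commuting with $R$.
\end{theorem}

\begin{remark}
The correspondence between symmetric factorizations and invariant neutral subspaces is classical \cite{LR}, \cite{BGKR}. The family \eqref{S} is designed so that the accompanying transversality condition involves an arbitrary matrix $B$, while $S$ remains admissible.
\end{remark}

Given $A=A_0+zA_1$, denote its block rows, of heights $k,2k,k$, by $a=a_0+za_1$, $b=b_0+zb_1$, $c=c_0+zc_1$. Put $h=-T^{-1}b_1$ and $g=b_0-h$. Then $b=g+Dh$, and
\begin{equation}\label{Y}
Y:=P^{-1}A=\begin{pmatrix}y\\ c-By\\ (a-zc)/\lambda\end{pmatrix},\qquad y=h+D^{-1}g .
\end{equation}
The last block row of $Y$ is a polynomial. We need the following estimate.

\begin{lemma}
Let $A_0$ be invertible, and let $K\geq2$ be an upper bound for $\|A\|$, $\|A_0^{-1}\|$, $\|B\|$ and $\|R^{-1}\|$. Then
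$$
\|Bg\cJ a_1^*+\lambda I\|\le4K^4\epsilon,\quad\text{where }\ \epsilon=\|A\cJ\wt A-S\|.
$$
\end{lemma}

{\em Proof:} Up to errors of norm at most $\epsilon$,
$$
A_1\cJ A_0^*=S_1,\qquad A_0\cJ A_0^*+A_1\cJ A_1^*=S_0 .
$$
Let $L=(0,\Sigma,\Sigma B^*)$. The block rows of $S_1$ are $(0,B\Sigma,B\Sigma B^*+\lambda I)$, $-TL$ and $0$, and the last block row of $S_0$ is $BL$. Hence
$$
\|c_1\|\le K\epsilon,\qquad \|h\cJ A_0^*-L\|\le K\epsilon,\qquad \|c_0\cJ A_0^*-BL\|\le(1+K^2)\epsilon ,
$$
and so $\|c_0-Bh\|\le3K^3\epsilon$. By the first block row of $S_1$, the matrices $b_0\cJ a_1^*$ and $c_0\cJ a_1^*$ are within $\epsilon$ of $\Sigma B^*$ and $B\Sigma B^*+\lambda I$, respectively. It remains to write $Bg=Bb_0-c_0+(c_0-Bh)$. \hfill$\blacksquare$

\smallskip
{\em Proof of Theorem 1:} (i) The determinant is read off from $S=P\Omega\wt P$. Write $S=\Delta Z\wt\Delta$, where $\Delta=\diag(I,I-zR,I-zR,I)$ and $Z$ is \eqref{S} with $D$ replaced by $I$. On $\T$, the matrix $Z$ is congruent to $\Omega$, so it has $2k$ positive and $2k$ negative eigenvalues. Its leading $2k\times2k$ block
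$$
\begin{pmatrix}B\Sigma B^*+2\lambda I&zB_+\\ z^{-1}B_+^*&I\end{pmatrix}
$$
is positive definite, because $2\lambda I-B_-B_-^*>0$. The Schur complement of this block is therefore negative definite. Both properties pass to $S$ wherever $\det D\neq0$, so the leading minors of $S$ have constant signs a.e.

Now split $S=MJM^*$ into $2k\times2k$ blocks. The matrix $M_{11}M_{11}^*=S_{11}$ is bounded, and so is
$$
M_{22}M_{22}^*=-\Delta_{22}(Z_{22}-Z_{21}Z_{11}^{-1}Z_{12})\Delta_{22}^* .
$$
Hence $M_{21}M_{21}^*=S_{22}+M_{22}M_{22}^*$ is bounded too.

(ii) We have $B\Psi=I$, $\Psi^*\Sigma\Psi=0$ and $T\Psi=\Psi F$. With these identities, block multiplication gives $A\cJ\wt A=S$. Since $BD^{-1}\Psi=(I-zF)^{-1}$,
$$
\det A=\pm\lambda^k\det(F^*-zI)\,\det D\,/\det(I-zF).
$$
This does not vanish for $|z|<1$.

(iii) Put $\epsilon=\rho^{-C_0}$ and $E=A\cJ\wt A-S$. In this proof, $O(x)$ denotes a quantity of norm at most $\rho^Cx$, where $C$ is absolute and independent of $C_0$. We take $C_0$ large compared with the finitely many such $C$ that occur.

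On the circle $|z|=1/2$ we have $\|D^{-1}\|\le2$ and $\|\wt D^{-1}\|\le1$, so $S^{-1}=\wt P^{-1}\Omega P^{-1}=O(1)$. Since $A$ and $E$ have degree at most one, also $\wt A=O(1)$ and $E=O(\epsilon)$ there. Thus $A^{-1}=\cJ\wt A(S+E)^{-1}=O(1)$ on this circle. Stability and the maximum principle give $A_0^{-1}=O(1)$, and Lemma 1 yields
\begin{equation}\label{Bg}
Bg\cJ a_1^*=-\lambda I+O(\epsilon).
\end{equation}

Let $g_+$ and $g_-$ be the upper and lower halves of $g$. Choose orthonormal rows $e_j$ with $e_jR=t_je_j$. Fix $j$, and put $v=e_jg_+$, $w=e_jg_-$. Let $\eta=\epsilon^{1/3}$, and take $z\in\T$ with $|1-zt_j|=\eta$. Then $|1-zt_l|\geq1/(2\rho)$ for $l\neq j$. At this point $P^{-1}$ and $Y$ are $O(\eta^{-1})$, and
$$
Y\cJ Y^*=\Omega+P^{-1}E(P^{-1})^*=\Omega+O(\eta).
$$
So $Y$ is invertible and $Y^*(\Omega+O(\eta))^{-1}Y=\cJ$, which gives $Y^*\Omega Y=O(\eta^{-1})$. On the other hand, by \eqref{Y},
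$$
Y^*\Omega Y=y^*\Sigma y+O(\eta^{-1})=\eta^{-2}(v^*v-w^*w)+O(\eta^{-1}).
$$
Consequently $v^*v-w^*w=O(\eta)$.

Put $s=\|v\|^2+\|w\|^2$ and $p=|wv^*|$. The matrix $v^*v-w^*w$ has rank at most two and trace norm $(s^2-4p^2)^{1/2}$. Therefore
$$
\min_{|u|=1}\|w-uv\|^2=s-2p\le(s^2-4p^2)^{1/2}=O(\eta).
$$
Let $u_j$ attain this minimum, and define $U$ by $e_jU=u_je_j$. Then $U$ is unitary, commutes with $R$, and $g_-=Ug_++O(\eta^{1/2})$. By \eqref{Bg},
$$
(B_++B_-U)\,(-\lambda^{-1}g_+\cJ a_1^*)=I+O(\epsilon^{1/6}).
$$
The error has norm at most $1/2$, and the second factor on the left has norm at most $2\rho^2$. This proves (iii). \hfill$\blacksquare$

\section{Description of the reductions}

\begin{theorem}
There is an absolute constant $C$ such that, for each fixed $\delta\in(0,1)$, a graph can be transformed in polynomial time into an admissible $r\times r$ matrix $S$ of degree one, with $r^C<2^{r^{1-\delta}}$ and with the following properties. The coefficients of $S$ have integer entries of modulus at most $r^C$. The zeros of $\det S$ in $\mathbb C\setminus\{0\}$ lie on $\T$, have multiplicity four, and are at least $r^{-2}$ apart. The matrix $S$ has a real factor. Moreover:

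(a) if the graph is 3-colorable, then $S$ has a real factor of norm at most $r^C$;

(b) if it is not, and $r^C\le\rho\le2^{r^{1-\delta}}$, then no stable complex $A$ of degree at most one satisfies both $\|A\|\le\rho$ and $\|AJ\wt A-S\|\le\rho^{-C}$.

In particular, it is NP-hard to distinguish $\mu(S)\le r^C$ from $\mu(S)>2^{r^{1-\delta}}$.
\end{theorem}

{\em Proof:} {\sc Step 1.} We encode colors by cube roots of unity, a standard device (see, e.g., \cite{GW}). Let the graph have $\nu$ vertices and $m\geq1$ edges, and put $p=\nu+m$. For a vector $v\in\mathbb C^p$ indexed by the vertices and the edges, define $Qv\in\mathbb C^m$ by
$$
(Qv)_e=v_x+v_y+v_e,\qquad e=\{x,y\}.
$$
A 3-coloring gives $v\in\T^p$ with $Qv=0$: assign to each edge the color missing from its ends.

Conversely, suppose that $v\in\T^p$ and $\beta:=\|Qv\|<1/(2\nu)$. If $\theta\in[0,\pi]$ is the angle between the values at two adjacent vertices, then $|2\cos(\theta/2)-1|\le\beta$. By concavity, $|\theta-2\pi/3|\le2\pi\beta/3$. Rotate each connected component so that one vertex has value $1$. Moving along a spanning tree, we find for each $v_x$ a cube root of unity within the angle $2\pi(\nu-1)\beta/3$. Adjacent vertices receive different roots, since $2(\nu-1)\beta<1-\beta$. So the graph is 3-colorable.

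The matrix $H=3mI-Q^TQ$ is positive semidefinite, and for $u,v\in\T^p$,
$$
|u^THv|\le\tfrac12(u^TH\bar u+v^*Hv)\le3mp-\tfrac12\|Qv\|^2 .
$$
Let $W=16\nu^2\diag(3mp,-H)$. If the graph is not 3-colorable, it follows that
\begin{equation}\label{gap}
|u^TWv|\geq2\qquad\text{for all }u,v\in\T^{p+1}.
\end{equation}
If it is 3-colorable, then $u^TWv=0$ for $v=(1,v')$ with $v'\in\T^p$, $Qv'=0$, and $u=\bar v$.

\smallskip
{\sc Step 2.} We amplify the gap. For an integer $q$ to be chosen, let $n=q(2p+3)+1$. Partition $n$ coordinates into blocks of sizes $1,p+1,p+1$, repeated $q$ times, and a last block of size $1$. Let $N$ be the matrix whose only nonzero blocks lie directly below the diagonal and equal $\mathbf 1,W,\mathbf 1^T$, repeated $q$ times.

Let $\Lambda$ be a diagonal unitary matrix. Then $(N\Lambda)^3$ takes each block of size $1$, except the last, to the next such block, with the multiplier $\alpha\,u^TWv$. Here $\alpha,v,u$ are the entries of $\Lambda$ in the three blocks traversed. The lower left entry of $(I-N\Lambda)^{-1}=\sum_s(N\Lambda)^s$ is the product of these $q$ multipliers. Thus \eqref{gap} implies
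\begin{equation}\label{no}
\|(I-N\Lambda)^{-1}\|\geq2^q\qquad\text{for every }\Lambda .
\end{equation}
For a 3-colorable graph, we can make all the multipliers zero. From any block, one of size $1$ is reached in at most two steps, so then $(N\Lambda)^5=0$ and
\begin{equation}\label{yes}
\|(I-N\Lambda)^{-1}\|\le5\|N\|^4 .
\end{equation}

\smallskip
{\sc Step 3.} Form \eqref{S} with $k=2n$ and
$$
B_+=I,\qquad B_-=-N\otimes I_2,\qquad \lambda=\sum_{j,l}N_{jl}^2,\qquad
R=\bigoplus_{j=1}^n\frac1{j^2+1}\begin{pmatrix}j^2-1&-2j\\2j&j^2-1\end{pmatrix}.
$$
Then $r=8n$, and $\lambda$ and $\|B\|$ are bounded by an absolute power of $r$. The eigenvalues of the orthogonal matrix $R$ are $(j+i)/(j-i)$, $j=\pm1,\dots,\pm n$. They are at least $2/(n^2+1)$ apart.

One unitary $2\times2$ matrix $V$ diagonalizes all plane rotations, and $I_n\otimes V$ commutes with $B_-$. So, for a unitary $U$ commuting with $R$, the matrix $B_++B_-U$ is unitarily similar to
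$$
(I-N\Lambda)\oplus(I-N\Lambda')
$$
with diagonal unitary $\Lambda,\Lambda'$. Every such pair occurs, and $U$ is real when $\Lambda'=\bar\Lambda$. Theorem 1(ii) with $U=I$ gives a real factor. For a 3-colorable graph, \eqref{yes} and \eqref{A} give a real factor whose norm is bounded by an absolute power of $r$.

To make the coefficients integral, replace $S$ by $KSK$, where $K=\diag(I,K_0,K_0,I)$ and $K_0=\bigoplus_j(j^2+1)I_2$. This preserves admissibility and the zeros, and $\|K\|\le r^2$. Hence (a) holds if $C$ is large enough.

Suppose that the graph is not 3-colorable and that $A$ violates (b) for $KSK$. Since $\|K^{-1}\|\le1$, Theorem 1(iii) applies to $K^{-1}A$, again if $C$ is large enough. By \eqref{no}, $2^q\le4\rho^2$. As $r\le48pq$, we get
$$
q\le2+2r^{1-\delta}\le192\,p\,q^{1-\delta}.
$$
This is false for $q=(C_\delta\, p)^{\lceil1/\delta\rceil}$ with an integer $C_\delta\geq200$. Taking $C_\delta$ large also ensures $r^C<2^{r^{1-\delta}}$. For fixed $\delta$, the construction takes polynomial time. \hfill$\blacksquare$

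\begin{corollary}
Fix $\delta\in(0,1)$ and $c\geq1$. Unless $\mathrm P=\mathrm{NP}$, no algorithm does the following. Given $\epsilon>0$ and an admissible $S$ with integer coefficients which has a factor, it returns, in time polynomial in the length of $S$ and in $\log(1/\epsilon)$, a stable $A$ with
$$
\deg A\le\deg S,\qquad \|AJ\wt A-S\|\le\epsilon,\qquad \|A\|\le2^{r^{1-\delta}}\mu(S)^c .
$$
\end{corollary}

{\em Proof:} Apply Theorem 2 with $\delta/2$, put $\rho=2^{r^{1-\delta/2}}$, and let $\epsilon$ be the largest power of $2$ not exceeding $\rho^{-C}$. The output has norm at most $2^{r^{1-\delta}}r^{Cc}$ in case (a), and more than $\rho$ in case (b). The largest entry of its coefficients determines $\|A\|$ up to a factor $2r$, which separates the two cases for large $r$. \hfill$\blacksquare$

\smallskip
We turn to the existence of real factors.

\begin{theorem}
It is NP-hard to decide whether an admissible $S$ of degree one has a real factor. This remains true when the coefficients of $S$ have integer entries of modulus at most $19$, $\det S$ is a constant multiple of $|1-z|^r$ on $\T$, and a complex factor is supplied with the input.
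\end{theorem}

{\em Proof:} Take a formula with variables $\sigma_1,\dots,\sigma_\ell\in\{\pm1\}$ and clauses numbered $t=0,\dots,m-1$. Let $\chi_t\in\{0,\pm1\}^\ell$ record the signs of the three literals of clause $t$. This clause is false exactly when $\chi_t^T\sigma=-3$.

Let $\mathbb R^k$ have the standard basis $e_{j,t}$, $1\le j\le\ell$, $0\le t<m+j$. We call $t$ the \emph{level}. Put $Re_{j,t}=e_{j,t}+e_{j,t-1}$, where $e_{j,-1}=0$. Let $B_+=3I$ and $\lambda=5$. Let $B_-$ preserve each level, acting as $|\chi_t|\chi_t^T$ for $t<m$ and as zero for $t\geq m$; the modulus is taken entrywise. Then $\|B_-\|=3$, and the stated bound on the coefficients is read off from \eqref{S}. Theorem 1(i) gives admissibility and the determinant.

For $u\in\T^\ell$, the unitary matrix defined by $Ue_{j,t}=u_je_{j,t}$ commutes with $R$. On a level $t<m$, the determinant of $B_++B_-U$ is
\begin{equation}\label{clause}
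\det\big(3I+|\chi_t|\chi_t^T\diag(u)\big)=3^{\ell-1}(3+\chi_t^Tu).
\end{equation}
So \eqref{A} gives a complex factor for $u=i\mathbf 1$, and a real factor when $u$ is a satisfying assignment. It remains to obtain a satisfying assignment from an arbitrary real factor $A$.

\smallskip
{\sc Step 1.} Let $\cV\subset\mathbb R^{2k}$ be the smallest $T$-invariant subspace containing the columns of $g$. Lemma 1 with $\epsilon=0$ gives $B\cV=\mathbb R^k$. Put $N=T-I$ and
$$
\cV_t=N^t(\cV\cap\ker N^{t+1}),\qquad t\geq0 .
$$
Then $\cV_0\supset\cV_1\supset\cdots$, and $\dim(\cV\cap\ker N^{t+1})=\sum_{s\le t}\dim\cV_s$.

We claim that each $\cV_t$ is $\Sigma$-neutral. Write $v\in\cV\cap\ker N^{t+1}$ as a finite sum $\sum_{s\geq0}T^{-s}gx_s$, and let $x(z)=\sum_sz^sx_s$. Since $D^{-1}(z^sI-T^{-s})$ is a polynomial, \eqref{Y} shows that $yx$ differs by a polynomial from
$$
D^{-1}v=\sum\nolimits_{s=0}^tz^s(1-z)^{-s-1}N^sv .
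$$
On $\T\setminus\{1\}$ we have $Y\cJ Y^*=\Omega$, hence $(Yx)^*\Omega(Yx)=x^*\cJ x$. Multiply this by $|1-z|^{2t+2}$ and let $z\to1$. The second block of $Yx$ has a pole of order at most $t+1$, and the third is bounded. Only the first block contributes to the limit, and we obtain $(N^tv)^T\Sigma N^tv=0$, as claimed.

\smallskip
{\sc Step 2.} Let $\Pi_j$ be the plane spanned by $(e_{j,0},0)$ and $(0,e_{j,0})$. The space $\cV_t$ lies in the sum of the planes $\Pi_j$ with $m+j>t$. The number $\ell_t$ of these planes is the dimension of level $t$ in $\mathbb R^k$. Neutrality gives $\dim\cV_t\le\ell_t$. But
$$
\sum\nolimits_t\dim\cV_t=\dim\cV\geq k=\sum\nolimits_t\ell_t .
$$
Hence $\dim\cV_t=\ell_t$ for all $t$, and $B$ is injective on $\cV$.

We show, by descending induction on $j$, that $\cV_{m+j-1}$ is spanned by vectors $f_l=(e_{l,0},\sigma_le_{l,0})$, $l\geq j$, with $\sigma_l=\pm1$. The induction starts from $\cV_{m+\ell}=0$. A vector of $\cV_{m+j-1}$ is $\Sigma$-orthogonal to $f_l$ for each $l>j$, so its component in $\Pi_l$ is a multiple of $f_l$. Subtracting these components leaves a neutral vector of $\cV_{m+j-1}\cap\Pi_j$. By the dimension count, some such vector is nonzero. Being real, it is a multiple of $(e_{j,0},\pm e_{j,0})$, which completes the induction. In particular, $\cV_t=\operatorname{span}\{f_1,\dots,f_\ell\}$ for all $t\le m$.

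\smallskip
{\sc Step 3.} Fix $t\le m$. The matrix $B$ maps $\cV\cap\ker N^{t+1}$ injectively into the sum of the levels $0,\dots,t$. The dimensions agree, so the map is onto. By Step 2, the level $t$ component of a vector in $\cV\cap\ker N^{t+1}$ has the form $(x,\diag(\sigma)x)$, $x\in\mathbb R^\ell$. Therefore $B_++B_-\diag(\sigma)$ is invertible on level $t$. By \eqref{clause}, $\sigma$ satisfies every clause. \hfill$\blacksquare$

\begin{remark}
Thus no criterion for the existence of a real factor can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$, and nonexistence has no polynomially verifiable certificates unless $\mathrm{NP}=\mathrm{coNP}$. Theorem 3 makes no claim about criteria for complex factors.
\end{remark}

\section{Description of the algorithm for double zeros}

Let $S$ have degree $d$ and possess a factor, and let every zero $\tau\in\T$ of $\det S$ be double. Admissibility is not needed here. We work in exact arithmetic and regard the zeros of $\det S$ as known. The assertions made in the procedures are justified in the proof below.

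\smallskip
{\bf Procedure 1.} At each $\tau$, choose a row $w_\tau\neq0$ in the left kernel of $S(\tau)$, which has dimension one or two. In the first case any choice will do. In the second case, the form $w\,(dS/d\theta)\,w^*$, where $z=e^{i\theta}$, has eigenvalues $\kappa_+>0>-\kappa_-$ on the kernel, with orthonormal eigenvectors $e_\pm$. Take
$$
w_\tau=\kappa_+^{-1/2}e_++u\,\kappa_-^{-1/2}e_- ,
$$
with $u$ uniformly distributed on $\T$, independently for different zeros.

\smallskip
{\bf Procedure 2.} Find the vector polynomials $f$ of degree at most $d$ such that $S^{-1}f$ has no poles in $1<|z|\le\infty$ and $w_\tau f(\tau)=0$ for all $\tau$. These conditions are linear. Let the columns of $F$ be a basis of the solutions, orthonormal in $L_2(d\theta/2\pi)$.

\smallskip
{\bf Procedure 3.} Write the constant Hermitian matrix $H=F^{-1}S\wt F^{-1}$ as $V\Lambda J\Lambda V^*$, with $V$ unitary and $\Lambda$ positive diagonal. Return $FV\Lambda$.

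\begin{theorem}
Under the assumptions of this section, let $\tau_1,\dots,\tau_n$ $(n\le rd)$ be the zeros on $\T$ with a two-dimensional kernel, and let $\kappa>0$ be a lower bound for $\max(\kappa_+,\kappa_-)$ at each of them. Procedures 1--3 return a factor of $S$ with probability one. With probability at least $1/2$, its norm is at most
$$
\sqrt{r(d+1)}\;\mu\,\big(1+8dn^4\mu^2/\kappa\big),\qquad \mu=\mu(S).
$$
\end{theorem}

The proof combines the standard form of rational $J$-unitary functions \cite{AG} with Wegner's averaging argument \cite{Weg}.

\smallskip
{\em Proof:} Fix a factor $A$ with $\|A\|=\mu$. At each $\tau$, $\det A$ has a simple zero, so the right kernel of $A(\tau)$ is spanned by one unit vector $x$. We have $wS(\tau)=0$ exactly when $wA(\tau)=\varphi(w)x^*J$ for some scalar $\varphi(w)$. Hence the left kernel of $S(\tau)$ has dimension one or two. If the dimension is one, $w_\tau$ annihilates every factor at $\tau$. We construct a factor $A'$ with $w_\tau A'(\tau)=0$ at the remaining zeros as well. If $n=0$, take $A'=A$ and go to Step 4.

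\smallskip
{\sc Step 1.} Choose $z_0\in\T$ with $|z_0-\tau_j|\geq2/n$ for all $j$. The coordinate $\xi=i(z_0+z)/(z_0-z)$ is real on $\T$, and $d\xi/d\theta=2|z-z_0|^{-2}\le n^2/2$ at each $\tau_j$. Denote $d/d\xi$ by a dot. At $\tau_j$, with null vector $x_j$, put $\psi(w)=w\dot Ax_j$. On the left kernel of $S(\tau_j)$,
\begin{equation}\label{form}
w\dot Sw^*=2\operatorname{Re}\big(\overline{\varphi(w)}\,\psi(w)\big).
\end{equation}
Here $\varphi\not\equiv0$, which forces $x_j^*Jx_j=0$. The left null vector of $A(\tau_j)$ has $\varphi=0$, and it has $\psi\neq0$ because the zero of $\det A$ is simple. So $\varphi$ and $\psi$ are independent, and \eqref{form} has one eigenvalue of each sign.

Let $s(w)=i\psi(w)/\varphi(w)$ and $s_j=s(w_{\tau_j})$. By \eqref{form}, $\operatorname{Im}s(w)=w\dot Sw^*/(2|\varphi(w)|^2)$. Thus $u\mapsto s_j$ is a M\"obius map of $\T$ onto the extended real line, which sends $0$ and $\infty$ to the conjugate points $s(e_\pm)$. Hence $s_j$ has the Cauchy distribution with scale $|\operatorname{Im}s(e_\pm)|$. Since $|\varphi(e_\pm)|\le\mu$, this scale is at least $\gamma:=\kappa/(n\mu)^2$. So the $s_j$ are independent and have densities at most $1/(\pi\gamma)$.

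\smallskip
{\sc Step 2.} Put $\xi_j=\xi(\tau_j)$, $X=(x_1,\dots,x_n)$ and $Z=\diag(\xi-\xi_j)$. Define a Hermitian matrix $\Gamma$ by
$$
\Gamma_{jj}=s_j,\qquad \Gamma_{jl}=i\,x_j^*Jx_l/(\xi_j-\xi_l),\quad j\neq l .
$$
It is invertible almost surely, and $\Gamma Z-Z\Gamma=iX^*JX$. This identity shows that $\Theta=I-iXZ^{-1}\Gamma^{-1}X^*J$ satisfies
$$
\Theta J\wt\Theta=J,\qquad X^*J\Theta=Z\Gamma Z^{-1}\Gamma^{-1}X^*J .
$$
The functions $\Theta$ and $\Theta^{-1}=J\wt\Theta J$ have poles only at the $\tau_j$, and $A(\tau_j)x_j=0$. Hence $A'=A\Theta$ is a polynomial and a factor of $S$.

Let $\zeta_j$ be the $j$th row of $\Gamma^{-1}X^*J$. As $z\to\tau_j$, we have $x_j^*J\Theta\to s_j\zeta_j$ and $(\xi-\xi_j)\Theta\to-ix_j\zeta_j$. Expanding $wA$ to first order, for $w=w_{\tau_j}$, gives
$$
wA'(\tau_j)=\big(\varphi(w)s_j-i\psi(w)\big)\zeta_j=0 .
$$

\smallskip
{\sc Step 3.} For $\eta>0$, the $j$th diagonal entry of $(\Gamma-i\eta I)^{-1}$ equals $(s_j-\omega)^{-1}$, where $\omega$ does not depend on $s_j$ and $\operatorname{Im}\omega>0$. The integral of its imaginary part over $s_j\in\mathbb R$ is $\pi$. So the expectation of $\operatorname{Im}\operatorname{tr}(\Gamma-i\eta I)^{-1}$ is at most $n/\gamma$. This positive random variable is at least $1/(2\eta)$ whenever $\|\Gamma^{-1}\|\geq1/\eta$. By Markov's inequality with $\eta=\gamma/(4n)$, we have $\|\Gamma^{-1}\|\le4n/\gamma$ with probability at least $1/2$.

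On $\T$ we have $|\xi-\xi_j|\geq|z-\tau_j|/2$, while Bernstein's inequality gives $\|A(z)x_j\|\le d\mu|z-\tau_j|$. Thus $\|AXZ^{-1}\|\le2d\mu\sqrt n$. Since $\|X\|\le\sqrt n$, with probability at least $1/2$,
\begin{equation}\label{bound}
\|A'\|\le\mu\big(1+8dn^4\mu^2/\kappa\big).
\end{equation}

\smallskip
{\sc Step 4.} The columns of $A'$ satisfy the conditions of Procedure 2, because $S^{-1}A'=(\wt{A'})^{-1}J$. Conversely, let $f$ satisfy them. Then $(A')^{-1}f$ has no poles in $|z|<1$. It has none at a zero $\tau$, since $\det A'$ has a simple zero there and the rows of the adjugate of $A'(\tau)$ are multiples of $w_\tau$. It has none in $1<|z|\le\infty$, since it equals $J\wt{A'}S^{-1}f$. So it is constant.

Therefore $A'=FG$ with a constant invertible $G$, the matrix $H$ equals $GJG^*$, and the output is a factor. The squared Frobenius norms of its coefficients sum to $\operatorname{tr}\Lambda^2$, the trace norm of $H$. This is at most $\operatorname{tr}G^*G\le r\|A'\|^2$. The Cauchy--Schwarz inequality and \eqref{bound} finish the proof. \hfill$\blacksquare$

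\section{Example}

The obstruction behind Theorem 3 already appears for $r=8$. In \eqref{S}, take
$$
R=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B_+=I,\qquad B_-=K:=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\lambda=1 .
$$
With $L=I-zR$, this gives the admissible matrix
$$
S=\begin{pmatrix}
2I&z\wt L&-zK\wt L&zI\\
z^{-1}L&L\wt L&0&L\\
-z^{-1}LK&0&-L\wt L&-LK\\
z^{-1}I&\wt L&-K\wt L&0
\end{pmatrix},\qquad \det S=|1-z|^8\ \text{ on }\T .
$$
Formula \eqref{A} with $U=iI$ and $G=\diag(1+i,1-i)$ provides a complex factor. If a real factor existed, Steps 1--3 in the proof of Theorem 3, with $\ell=m=1$, would produce a sign $\sigma=\pm1$ with $1+\sigma\neq0$ on level $0$ and $1-\sigma\neq0$ on level $1$. Hence $S$ has no real factor.

When the scalar spectral factors are taken with real coefficients, every step of the algorithm in \cite{ES} keeps real data real. So for this matrix neither that algorithm nor any modification with real output can converge to a factor, although a factor exists.

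\end{document}
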